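# The Exact Rate of MDL Learning in Terms of Descriptive Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the MDL learning algorithm, which selects the model class with the shortest normalized maximum likelihood (NML) codelength and outputs its NML distribution. Yamanishi and Hirai bounded its Bhattacharyya loss in terms of descriptive dimensionality (Ddim), for a finite family with a regular true class. Their tail bound is $O(n^{\mathrm{Ddim}/4}e^{-n\epsilon})$ and their risk bound is $O(\mathrm{Ddim}\cdot\log n/n)$. We strengthen both. For any finite family of real-analytic classes, singular or not, the risk at every true distribution has leading term exactly $\mathrm{Ddim}\cdot\log n/(4n)$. For all $\epsilon$ below a constant, the tail is at most the *square* of the earlier bound, up to a logarithmic factor. Smooth regular classes obey the same laws. For Gaussian mixtures with unknown covariances and no bound on the number of components, we obtain the same risk and every power below two in the tail. For arbitrary competing classes we determine the average risk, and in nested families we replace the number of classes by the largest parametric complexity. Examples show that the square is optimal and that it fails for arbitrary competitors.

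**Keywords:** minimum description length principle, normalized maximum likelihood, descriptive dimension, rate of convergence, singular model, Gaussian mixture

## 1 Introduction

### 1.1 Motivation

This paper asks how precisely descriptive dimensionality determines the performance of minimum description length (MDL) learning. Yamanishi and Hirai [1], following [2], use Ddim as a real-valued model dimension for detecting signs of model changes. Their main theoretical justification is a convergence theorem [1, Theorem 3].

That theorem concerns a finite family $\mathcal F$ of model classes. The true distribution $p^*$ lies in a smooth class $\mathcal P^*\in\mathcal F$ whose maximum likelihood estimator is asymptotically normal. The output $\hat p$ of the MDL learning algorithm then satisfies
$$
\mathrm{Prob}[d_B^{(n)}(\hat p,p^*)>\epsilon]=O\big(n^{\mathrm{Ddim}(\mathcal P^*)/4}e^{-n\epsilon}\big),\tag{1}
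$$
where $d_B^{(n)}$ is the Bhattacharyya distance per observation. If $\mathcal P^*$ is drawn from a distribution $\pi$ on $\mathcal F$, then
$$
E[d_B^{(n)}(\hat p,p^*)]=O\Big(\frac{\mathrm{Ddim}(\mathcal F^\odot)\log n}{n}\Big),\qquad \mathrm{Ddim}(\mathcal F^\odot)=\sum_{\mathcal P}\pi(\mathcal P)\,\mathrm{Ddim}(\mathcal P).\tag{2}
$$

Three issues remain. Upper bounds alone cannot show that Ddim is the quantity that determines the rate. Asymptotic normality fails in singular models, including the mixture models that motivate [1]. Finally, the constant in (1) is proportional to $|\mathcal F|$, so the model size must be bounded in advance. Our purpose is to resolve these three issues.

### 1.2 Related Work

The square-root likelihood ratio argument behind (1) comes from Barron and Cover [3] and Yamanishi [4]. Zhang [5] developed it with tempered likelihoods and localized complexities. Grünwald and Mehta [6] bounded excess risk by NML complexity, and [7] treats two-stage MDL for general stochastic processes. These works handle infinitely many models through a prior or a Kraft-type penalty. The algorithm of [1] has no such penalty, and its output lies outside the model classes. To our knowledge, (1) and (2) are the best published bounds for it. Unbounded families require care, since Csiszár and Shields [8] showed that unpenalized MDL order estimation can be inconsistent.

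Lower bounds that hold for most parameters go back to Rissanen [9]. Haussler and Opper [10] bounded Kullback–Leibler redundancy through a Laplace transform of Hellinger distances, and the same transform appears in our Lemma 2. Rissanen [11] expanded the parametric complexity of regular classes. More general metric bounds on it are given in [12, 13].

For singular models, Watanabe [14] showed that the Bayesian codelength has a coefficient that depends on the true distribution. Gassiat and van Handel [15] proved consistency of penalized likelihood for location mixtures of unbounded order by means of local entropy. For nested regular classes, our squared tail reflects the familiar chi-square tail of the likelihood ratio. The main work here is to obtain the same exponent when there is no chi-square limit.

Our proofs borrow four standard tools: Schur's test, bases of nearly maximal determinant (Auerbach bases, or barycentric spanners [16]), Warren's bound on sign patterns [17, 18], and Taylor approximation of Gaussian mixtures as in Ghosal and van der Vaart [19].

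### 1.3 Significance of This Paper

The contributions are the following.

(1) *The exact average rate for arbitrary competitors.* We turn (2) into an equality with constant $1/4$ and error $O(1/n)$, when $p^*$ is drawn from a prior of full dimension. We also extend (1) to infinite nested families (Theorem 1 and Corollary 1).

(2) *The exact rate and the squared tail at every true distribution.* Our main result, Theorem 2, covers finite families of regular or analytic classes. Analytic classes need no identifiability, no nonsingular Fisher information and no central limit theorem.

(3) *Gaussian mixtures of unbounded size.* We obtain the exact rate and a nearly squared tail when all mixture sizes compete with no additional penalty (Theorem 3).

Sec. 2 introduces the classes and their Ddim. Sec. 3 states the convergence theorems, Sec. 4 examines their optimality, and Sec. 5 concludes. The proofs are in the Appendix.

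## 2 Descriptive Dimensionality

### 2.1 NML and Parametric Complexity

A class $\mathcal P$ is a set of densities on a $\sigma$-finite measure space $(\mathcal X,\mu)$. For $\boldsymbol x\in\mathcal X^n$ we write $p(\boldsymbol x)=\prod_ip(x_i)$. Put
$$
M_{\mathcal P}(\boldsymbol x)=\sup_{p\in\mathcal P}p(\boldsymbol x),\qquad C_n(\mathcal P)=\int M_{\mathcal P},\qquad q_{\mathcal P}=\frac{M_{\mathcal P}}{C_n(\mathcal P)}.
$$
Here $q_{\mathcal P}$ is Shtarkov's NML distribution [20], and $\log C_n(\mathcal P)\ge0$ is the parametric complexity. Every class offered to the algorithm has measurable $M_{\mathcal P}$ and finite $C_n(\mathcal P)$. For auxiliary subclasses we use outer integrals.

**Definition 1.** $\mathrm{Ddim}(\mathcal P)=\lim_{n\to\infty}2\log C_n(\mathcal P)/\log n$, if the limit exists.

In [1], Ddim is introduced by quantizing $C_n(\mathcal P)$. Under the assumptions made there it equals this limit [1, Theorems 1 and 2], and it enters (1) and (2) in this form.

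Let $h(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2(\mu)}$ be the Hellinger distance for one observation, and let $h(\mathcal P,p^*)=\inf_{p\in\mathcal P}h(p,p^*)$. Let $N(\mathcal P,r)$ be the least number of sets of $h$-diameter at most $r$ that cover $\mathcal P$. For $1/2\le s\le1$, define the *tempered complexity*
$$
Z_{n,s}(\mathcal P)=\int M_{\mathcal P}(\boldsymbol x)^s\,p^*(\boldsymbol x)^{1-s}\,d\mu^n,\qquad Z_{n,1}=C_n.
$$
The Bhattacharyya distance is $d_B^{(n)}(q,p^*)=-n^{-1}\log\int\sqrt{qp^*}\,d\mu^n$. Therefore
$$
B_n(\mathcal P):=n\,d_B^{(n)}(q_{\mathcal P},p^*)=\tfrac12\log C_n(\mathcal P)-\log Z_{n,1/2}(\mathcal P).\tag{3}
$$
If $p^*\in\mathcal P$, then $Z_{n,1/2}(\mathcal P)\ge1$, and so $C_n(\mathcal P)\ge e^{2B_n(\mathcal P)}$.

The letters $c,K$ denote positive constants that do not depend on $n$ or $\epsilon$ and may change from line to line.

### 2.2 Ddim of Regular and Analytic Classes

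**Definition 2.** A class $\{p_\theta:\theta\in\Theta\}$ is *regular of dimension $d$* if the following hold.

- $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and distinct parameters give distinct distributions.
- $p_\theta(x)$ is positive and twice continuously differentiable in $\theta$, and the Fisher information $I(\theta)$ is positive definite.
- $\int\bar pS^4\,d\mu<\infty$, where $\bar p=\sup_\theta p_\theta$ and $S=1+\sup_\theta(|\nabla\log p_\theta|^2+\|\nabla^2\log p_\theta\|)$.

A single density counts as regular of dimension $0$.

**Definition 3.** A class $\{p_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^v$ any compact set, is *analytic* if the maps $\theta\mapsto p_\theta(x)$ extend holomorphically to a common complex neighborhood of $\Theta$. The extensions must be measurable in $x$ and satisfy $|p_\theta(x)|\le G(x)$ for an integrable $G$.

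The densities of an analytic class may vanish, and its parametrization may degenerate in any way. With compact parameter sets, examples include:

- finite mixtures from an exponential family, with interior natural parameters and with zero weights allowed;
- discrete Bayesian networks with hidden nodes;
- $\tanh$ networks with bounded inputs and Gaussian noise.

**Proposition 1.** *Let $\mathcal P$ be regular or analytic, and let $p^*$ be any density. The following hold for all large $n$.*

*(a) If $\mathcal P$ is regular of dimension $d$, then $C_n(\mathcal P)\asymp n^{d/2}$. If $\mathcal P$ is analytic, then*
$$
\log C_n(\mathcal P)=\log N(\mathcal P,n^{-1/2})+O(\log\log n)=O(\log n).
$$

*(b) If $p^*\in\mathcal P$, then $Z_{n,s}(\mathcal P)\le(\log n)^K$ for all $s\in[1/2,1-1/\log n]$. In the regular case, $Z_{n,s}(\mathcal P)\le K(1-s)^{-d/2}$ for all $s\in[1/2,1)$.*

*(c) If $p^*\notin\mathcal P$, then $Z_{n,1/2}(\mathcal P)\le e^{-cn}$, and hence $B_n(\mathcal P)\ge cn$.*

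Appendix B contains the proof. By (a), the Ddim of an analytic class is its box counting dimension in the Hellinger metric, whenever either exists. By (b), lowering the exponent $s$ only slightly below $1$ reduces the complexity from a power of $n$ to a power of $\log n$. This holds even at singular points.

## 3 Relation of Ddim to MDL Learning

Let $\mathcal F$ be a countable family of classes. Given $\boldsymbol x$ drawn i.i.d. from $p^*$, the MDL learning algorithm computes
$$
\hat{\mathcal P}\in\operatorname*{argmax}_{\mathcal P\in\mathcal F}q_{\mathcal P}(\boldsymbol x),\qquad \hat p=q_{\hat{\mathcal P}}.
$$
We assume that the maximum is attained, and ties may be broken in any measurable way. We abbreviate $d_B^{(n)}(\hat p,p^*)$ to $d_B$.

### 3.1 Arbitrary Families

Suppose that $\mathcal F$ is partitioned into finitely many chains $\mathcal F_1,\dots,\mathcal F_w$, each totally ordered by inclusion. Define the *effective size*
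$$
\kappa_n=\sum_{i=1}^w\min\Big\{|\mathcal F_i|,\ 1+\sup_{\mathcal P\in\mathcal F_i}\log C_n(\mathcal P)\Big\}.
$$
Every finite family has such a partition, with $\kappa_n\le|\mathcal F|$. On a finite alphabet every chain has $\kappa_n\le1+n\log|\mathcal X|$, however many classes it contains.

We call a prior $W$ on $\mathcal P^*$ *$d$-dimensional* if $W\{p':h(p,p')\le r\}\le Kr^d$ for all $p\in\mathcal P^*$ and $r>0$.

**Theorem 1.** *Let $\mathcal P^*\in\mathcal F$, with no regularity assumed of any class.*

*(a) For all $p^*\in\mathcal P^*$, $n\ge1$ and $\epsilon>0$,*
$$
\mathrm{Prob}[d_B>\epsilon]\le\kappa_n\,C_n(\mathcal P^*)^{1/2}e^{-n\epsilon},\qquad nE[d_B]\le\tfrac12\log C_n(\mathcal P^*)+\log\kappa_n+1.
$$

*(b) If $p^*$ is drawn from a $d$-dimensional prior on $\mathcal P^*$, then*
$$
\mathrm{Prob}[d_B<\epsilon]\le K\kappa_n\,n^{-d/2}e^{2n\epsilon},\qquad nE[d_B]\ge\frac d4\log n-\frac12\log\kappa_n-K,
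$$
*where $K$ depends only on the prior.*

**Corollary 1.** *Let $\pi$ be supported on finitely many classes $\mathcal P_i\in\mathcal F$ with $C_n(\mathcal P_i)=O(n^{d_i/2})$. Given $\mathcal P^*=\mathcal P_i$, let $p^*$ be drawn from a $d_i$-dimensional prior. Then $\mathrm{Ddim}(\mathcal P_i)=d_i$, and*
$$
E[d_B]=\frac{\mathrm{Ddim}(\mathcal F^\odot)\log n}{4n}+O\Big(\frac{1+\log\kappa_n}{n}\Big).
$$

Both statements are proved in Appendix A. The corollary applies to regular classes with bounded prior densities, whatever the other members of $\mathcal F$ are. For finite $\mathcal F$ its error term is $O(1/n)$.

### 3.2 Regular and Singular Families

We now state the main theorem, in which $p^*$ is fixed and arbitrary.

**Theorem 2.** *Let $\mathcal F$ be a finite family in which every class is regular or analytic. Let $p^*$ belong to some class of $\mathcal F$, and put*
$$
C_n^*=\min\{C_n(\mathcal P):p^*\in\mathcal P\in\mathcal F\}.
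$$
*There are $K,\epsilon_0>0$ such that (a) and (b) hold for all large $n$.*

*(a) For all $0<\epsilon\le\epsilon_0$,*
$$
\mathrm{Prob}[d_B>\epsilon]\le(\log n)^K\,C_n^*\,e^{-2n\epsilon}.\tag{4}
$$

*(b) For every sample, $n\,d_B\ge\frac12\log C_n^*-K\log\log n$. Moreover, $nE[d_B]\le\frac12\log C_n^*+K$.*

*(c) Suppose also that $p^*$ is an interior point of a regular class $\mathcal P^*\in\mathcal F$ of dimension $d$, and that every other class containing $p^*$ has Ddim greater than $d$. Then*
$$
nE[d_B]=\tfrac12\log C_n(\mathcal P^*)-\tfrac d2\log2+o(1).
$$

Appendix C contains the proof. To compare the theorem with (1) and (2), suppose that the classes containing $p^*$ have a Ddim, and let $\mathcal P^*$ have the least. Then
$$
\mathrm{Prob}[d_B>\epsilon]\le n^{o(1)}\Big(n^{\mathrm{Ddim}(\mathcal P^*)/4}e^{-n\epsilon}\Big)^2,\qquad E[d_B]=\big(\mathrm{Ddim}(\mathcal P^*)+o(1)\big)\frac{\log n}{4n}.
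$$
The leading constant depends on $p^*$ only through the classes that contain it. In contrast with the Bayesian coefficient of [14], it does not drop at singular points of a class.

When Rissanen's expansion $\log C_n(\mathcal P^*)=\frac d2\log\frac n{2\pi}+\log\int\sqrt{\det I}+o(1)$ holds [11], part (c) reads
$$
nE[d_B]=\frac d4\log\frac n{8\pi}+\frac12\log\int\sqrt{\det I(\theta)}\,d\theta+o(1).
$$

### 3.3 Gaussian Mixtures of Unbounded Size

Let $\Theta$ be a compact set, with nonempty interior, of pairs $\theta=(\xi,\Sigma)$, where $\xi\in\mathbb R^m$ and $\Sigma$ is positive definite. Let $\varphi_\theta$ be the density of $\mathcal N(\xi,\Sigma)$, and put
$$
\mathcal G_k=\Big\{\sum_{i=1}^k\pi_i\varphi_{\theta_i}:\ \theta_i\in\Theta,\ \pi_i\ge0,\ \sum_i\pi_i=1\Big\},\qquad d_k=\frac{k(m+1)(m+2)}2-1.
$$
These are densities of the observed variables alone; the latent labels are not encoded. By Carathéodory's theorem, $M_{\mathcal G_k}=M_{\mathcal G_{n+1}}$ for $k>n$. Hence the algorithm is well defined on the whole family $\{\mathcal G_k:k\ge1\}$.

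**Theorem 3.** *Let $\mathcal F=\{\mathcal G_k:k\ge1\}$, and let $k^*$ be the least index with $p^*\in\mathcal G_{k^*}$.*

*(a) For each $k$, $\log C_n(\mathcal G_k)=\frac{d_k}2\log n+O(\log\log n)$, so $\mathrm{Ddim}(\mathcal G_k)=d_k$. Also $\kappa_n=O((\log n)^{m+1})$.*

*(b) The risk satisfies*
$$
E[d_B]=\frac{\mathrm{Ddim}(\mathcal G_{k^*})\log n}{4n}+O\Big(\frac{\log\log n}n\Big).
$$

*(c) There is $\epsilon_0>0$ such that, for every $\lambda\in[1,2)$, all large $n$ and all $0<\epsilon\le\epsilon_0$,*
$$
\mathrm{Prob}[d_B>\epsilon]\le2\big(C_n(\mathcal G_{k^*})^{1/2}e^{-n\epsilon}\big)^\lambda.
$$

Appendix D contains the proof.

## 4 Optimality of the Bounds

In each example $\mathcal P^*=\{p^*\}$, so $C_n(\mathcal P^*)=1$.

**Example 1 (the square is optimal, and a logarithmic factor is needed).** Let $p^*=\mathcal N(0,I_3)$, and let the only competitor be $\mathcal P=\{\mathcal N(\theta,I_3):\theta\in[-1,1]^3\}$. Proposition 1 gives $C_n(\mathcal P)\asymp n^{3/2}$ and $B_n(\mathcal P)=\frac12\log C_n(\mathcal P)-O(1)$.

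Outside an event of exponentially small probability, $\mathcal P$ is selected exactly when the $\chi^2_3$ variable $n|\bar x|^2$ exceeds $2\log C_n(\mathcal P)$. At $n\epsilon=B_n(\mathcal P)-1$ we therefore have
$$
\mathrm{Prob}[d_B>\epsilon]\asymp\frac{\sqrt{\log n}}{C_n(\mathcal P)}\asymp\sqrt{\log n}\;e^{-2n\epsilon}.
$$

**Example 2 (the restriction $\epsilon\le\epsilon_0$ is needed).** Let $p^*=\mathcal N(0,1)$, with competitor $\{\mathcal N(1,1)\}$. The competitor has loss $1/8$ and is selected with probability $e^{-n/8+o(n)}$. Thus (4) fails for $1/16<\epsilon<1/8$.

**Example 3 (a condition on the competitors is needed).** Let $p^*$ be uniform on $[0,1]$. For $j\ge2$ put $n_j=2^{2^j}$, and define $b_j$ by $(1-b_j)^{-n_j}=3\sqrt{n_j}$. Choose $n_j^{1/4}$ disjoint subintervals of $[0,1]$ of length $b_j$. Let $\mathcal H_j$ consist of the uniform densities on their complements.

Let $\mathcal P$ consist of $p^*$, all the $\mathcal H_j$, and all Bernoulli distributions on two additional atoms. The Bernoulli part contributes $(1+o(1))\sqrt{\pi n/2}$ to $C_n(\mathcal P)$. The rest contributes at most
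$$
1+\sum_jn_j^{1/4}\min\{1,nb_j\}=O(n^{1/4}\log n).
$$
Hence $\mathrm{Ddim}(\mathcal P)=1$.

Take $n=n_j$ large. If one of the intervals of length $b_j$ contains no observation, then $M_{\mathcal P}\ge3\sqrt n>C_n(\mathcal P)$ and $\mathcal P$ is selected. By Bonferroni's inequality this has probability at least $cn^{-1/4}$. On the other hand,
$$
Z_{n,1/2}(\mathcal P)\le\sup_{i>j}(1-b_i)^{-n/2}+\sum_{i\le j}n_i^{1/4}(1-b_i)^{n/2}=O(1),
$$
so $B_n(\mathcal P)=\frac14\log n+O(1)$. At $n\epsilon=B_n(\mathcal P)-1$ we get $\mathrm{Prob}[d_B>\epsilon]\ge ce^{-n\epsilon}$. Thus the exponent in Theorem 1(a) is optimal even for two nested classes of finite Ddim.

**Example 4 (the effective size cannot be omitted).** Let $p^*$ be uniform on $[0,1]$ and let $n\ge2$. Let $A_i$ be the set of points whose $i$th binary digit is $1$. For $1\le j\le2^n$, let $\mathcal P_j$ consist of $p^*$ and all densities that, for some $i\le j$, vanish off $A_i$ and are bounded by $4^i$. Summing geometric series gives
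$$
(4^j/2)^n\le C_n(\mathcal P_j)\le2(4^j/2)^n,\qquad e^{-B_n(\mathcal P_j)}\le3\cdot2^{-n/2}.
$$
In particular $q_{\mathcal P_j}\ge2^{n-1}>1$ on $A_j^n$. With probability at least $1-1/e$ the sample lies in some $A_j^n$, and then $n\,d_B\ge\frac n2\log2-\log3$. Both $\log\kappa_n$ and $\log\log C_n(\mathcal P_{2^n})$ are asymptotic to $n\log2$. So the term $\log\kappa_n$ in Theorem 1(a) has the right order, even for a single chain.

## 5 Conclusion

Ddim determines the risk of MDL learning with leading constant $1/4$. This holds on average against arbitrary competitors. It holds at every true distribution for finite families of regular or analytic classes, and for Gaussian mixtures of unbounded size. In the last two settings the tail exponent of [1] is doubled or nearly doubled for small $\epsilon$, and no larger factor is possible. We have not treated dependent data such as autoregressive models, noncompact parameter sets, or misspecification.

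## Appendix A. Proof of Theorem 1 and Corollary 1

**Lemma 1.** *For $\mathcal S\subset\mathcal F$ and $1/2\le s\le1$,*
$$
\int\sup_{\mathcal P\in\mathcal S}q_{\mathcal P}^s\,(p^*)^{1-s}\le\kappa_n\sup_{\mathcal P\in\mathcal S}\frac{Z_{n,s}(\mathcal P)}{C_n(\mathcal P)^s}.
$$

*Proof.* By summing over chains and using monotone convergence, it suffices to treat a finite chain $\mathcal P_1\subset\dots\subset\mathcal P_L$. Put $f_j=M_{\mathcal P_j}^s(p^*)^{1-s}$, $a_j=C_n(\mathcal P_j)^{-s}$ and $a_{L+1}=0$. The $f_j$ increase and the $a_j$ decrease. For every $i$, therefore,
$$
a_if_i=\sum_{j\ge i}(a_j-a_{j+1})f_i\le\sum_{j=1}^L\Big(1-\frac{a_{j+1}}{a_j}\Big)a_jf_j.
$$
Since $1-y\le\log(1/y)$, the coefficients on the right sum to at most $\min\{L,1+\log C_n(\mathcal P_L)\}$. Take the maximum over $i$ and integrate. $\square$

If $\hat{\mathcal P}\in\mathcal S$, then $\sup_{\mathcal S}q_{\mathcal P}(\boldsymbol x)\ge p^*(\boldsymbol x)/C_n(\mathcal P^*)$. Markov's inequality and Lemma 1 give
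$$
\mathrm{Prob}[\hat{\mathcal P}\in\mathcal S]\le\kappa_n\sup_{\mathcal P\in\mathcal S}\Big(\frac{C_n(\mathcal P^*)}{C_n(\mathcal P)}\Big)^sZ_{n,s}(\mathcal P).\tag{5}
$$
The factor $\kappa_n$ can be omitted when $\mathcal S$ is a single class.

Take $s=1/2$ and $\mathcal S=\{\mathcal P:B_n(\mathcal P)>n\epsilon\}$. By (3), this gives the tail bound in Theorem 1(a). Integrating the tail gives the risk bound.

**Lemma 2.** *Let $W$ be a prior on a class $\mathcal Q$, and put $A_n=\sup_{p\in\mathcal Q}\int e^{-nh^2(p,p')/2}\,W(dp')$. For every integrable $g\ge0$ on $\mathcal X^n$,*
$$
\int\Big(\int\sqrt{g(\boldsymbol x)p(\boldsymbol x)}\,d\mu^n\Big)^2W(dp)\le A_n\int g.
$$

*Proof.* This is Schur's test. Let $a(p)$ be the inner integral. We have
$$
\int\sqrt{pp'}\,d\mu^n=(1-h^2(p,p')/2)^n\le e^{-nh^2(p,p')/2}.
$$
Together with $2a(p)a(p')\le a(p)^2+a(p')^2$, this yields $\|\int a(p)\sqrt p\,W(dp)\|_2^2\le A_n\int a^2\,dW$. Hence
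$$
\int a^2\,dW=\Big\langle\sqrt g,\int a(p)\sqrt p\,W(dp)\Big\rangle\le\Big(\int g\Big)^{1/2}\Big(A_n\int a^2\,dW\Big)^{1/2}.\qquad\square
$$

Taking $g=M_{\mathcal Q}$ gives $C_n(\mathcal Q)\ge1/A_n$. With a uniform prior on finitely many points, we obtain the packing bound
$$
C_n(\mathcal P)\ge L/2\quad\text{if $\mathcal P$ has $L$ members with pairwise }e^{-nh^2/2}\le1/L.\tag{6}
$$

For a $d$-dimensional prior,
$$
A_n\le\int_0^\infty e^{-y}K(2y/n)^{d/2}\,dy=O(n^{-d/2}).
$$
Apply Lemma 2 to $g=\sup_{\mathcal F}q_{\mathcal P}$. Its integral is at most $\kappa_n$, by Lemma 1 with $s=1$. Since $\hat p\le g$, we get $E[e^{-2nd_B}]\le\kappa_nA_n$. Markov's and Jensen's inequalities now give Theorem 1(b).

In Corollary 1, the bound $C_n\ge1/A_n$ shows that $C_n(\mathcal P_i)\asymp n^{d_i/2}$. Averaging the two risk bounds of Theorem 1 over $\pi$ finishes the proof. $\square$

## Appendix B. Proof of Proposition 1

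From now on $\ell=\log n$. For $1/2\le s\le1$, the weighted arithmetic–geometric mean inequality gives $y^sz^{1-s}\le2(1-s)\sqrt{yz}+(2s-1)y$. Hence
$$
\int p^s(p^*)^{1-s}\,d\mu\le1-(1-s)h^2(p,p^*).\tag{7}
$$

**Lemma 3.** *Let $e_0,\dots,e_{D'}$ be orthonormal in $L^2(\nu)$. Let $D\ge\max\{D',1\}$ and $\gamma>0$. There is a function $F$ with $\|F\|_{L^2(\nu^n)}\le2\gamma^n$ such that $|\prod_iu(x_i)|\le F(\boldsymbol x)$ for every $u=\sum_jc_je_j$ satisfying*
$$
|c_0|\le\gamma,\qquad |c_j|\le\frac{\gamma}{2D\sqrt n}\quad(j\ge1).
$$

*Proof.* Expand the product as
$$
\prod_iu(x_i)=\sum_{\alpha\in\mathbb Z_{\ge0}^{D'},\,|\alpha|\le n}c_0^{n-|\alpha|}c_1^{\alpha_1}\cdots c_{D'}^{\alpha_{D'}}E_\alpha(\boldsymbol x).
$$
Here $E_\alpha$ is the sum of the products $\prod_ie_{j_i}(x_i)$ in which each index $j\ge1$ occurs $\alpha_j$ times. These products are orthonormal and number at most $n^{|\alpha|}$, so $\|E_\alpha\|\le n^{|\alpha|/2}$.

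Put $F=\gamma^n\sum_\alpha(2D\sqrt n)^{-|\alpha|}|E_\alpha|$. Then $\|F\|\le\gamma^n(1-\frac1{2D})^{-D}\le2\gamma^n$. $\square$

### B.1 Regular Classes

The case $d=0$ follows from (7), so let $d\ge1$. All constants in this subsection are uniform in $s\in[1/2,1]$.

Put $f_\theta=(p_\theta^s(p^*)^{1-s})^{1/2}$. Its first two derivatives in $\theta$ are bounded by $H=S(\bar p^s(p^*)^{1-s})^{1/2}$. By Hölder's inequality, $\|H\|_2^2\le\int\bar pS^4$.

Cut $\Theta$ into cells by a grid of mesh $c_1/\sqrt n$, with $c_1$ small. Let $\mathcal Q$ be the subclass given by one cell, and fix $\theta_0$ in that cell. For $\theta$ in the cell, put
$$
u_\theta=f_{\theta_0}+(\theta-\theta_0)\cdot\nabla f_{\theta_0}+|\theta-\theta_0|^2H.
$$
Taylor's theorem gives $f_\theta\le u_\theta\le f_\theta+2|\theta-\theta_0|^2H$. The $u_\theta$ lie in a space of dimension at most $d+2$. Choose an orthonormal basis of it with $e_0=f_{\theta_0}/\|f_{\theta_0}\|$. By (7), the coordinates of $u_\theta$ satisfy
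$$
|\langle u_\theta,e_0\rangle|\le\gamma:=e^{-(1-s)h^2(\mathcal Q,p^*)/2}+K/n,\qquad |\langle u_\theta,e_j\rangle|\le\|u_\theta-f_{\theta_0}\|\le Kc_1/\sqrt n\quad(j\ge1).
$$
Since $\gamma\ge e^{-1/2}$, Lemma 3 applies when $c_1$ is small enough. It gives
$$
Z_{n,s}(\mathcal Q)\le4\gamma^{2n}\le Ke^{-(1-s)nh^2(\mathcal Q,p^*)}.\tag{8}
$$

The map $\theta\mapsto\sqrt{p_\theta}\in L^2$ is continuously differentiable and injective, with injective derivative. As $\Theta$ is compact and convex, $h(p_\theta,p_{\theta'})\asymp|\theta-\theta'|$. We now sum (8) over the $O(n^{d/2})$ cells.

- With $s=1$ we get $C_n=O(n^{d/2})$. The uniform prior is $d$-dimensional, so Lemma 2 gives the matching lower bound. This proves (a).
- If $p^*\in\mathcal P$, the sum is at most $K\sum_{z\in\mathbb Z^d}e^{-c(1-s)|z|^2}\le K(1-s)^{-d/2}$. This proves (b).
- If $p^*\notin\mathcal P$, then $h(\mathcal P,p^*)>0$ by compactness. This proves (c).

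### B.2 Classes with Polynomial Approximations

We say that $\mathcal P$ has *type $(v,J,D)$ at $n$* if there are a space $V$ of integrable functions of dimension at most $D$, and a polynomial map $\Phi:\mathbb R^v\to V$ of degree at most $J$, with the following property. Each $p\in\mathcal P$ has a majorant $u_p\in\Phi(\mathbb R^v)$ with
$$
p\le u_p,\qquad\int(u_p-p)\,d\mu\le n^{-4}.
$$
Here $v,J,D\ge1$. Subclasses inherit the type.

We use Warren's bound [17] in the form given in [18]. If $T\ge v$, then $T$ real polynomials of degree at most $J$ in $v$ variables realize at most $(8eJT/v)^v$ sign vectors in $\{-,0,+\}^T$.

**Lemma 4.** *For each $b\ge1$ there are $K,n_0$, depending only on $b$, with the following property. Let $n\ge n_0$, let $\mathcal P$ have type $(v,J,D)$ at $n$ with $J,D\le\ell^b$, and let $p^*$ be any density. Put $\Delta=\min\{v,D\}\log\ell$. Then:*

*(i) $\log Z_{n,s}(\mathcal P)\le KD\ell-(1-s)nh^2(\mathcal P,p^*)$ for $1/2\le s\le1$.*

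*(ii) $\log Z_{n,s}(\mathcal P)\le K\Delta$ for $1/2\le s\le1-1/\ell$.*

*(iii) $|\log C_n(\mathcal P)-\log N(\mathcal P,n^{-1/2})|\le K\Delta$.*

*Proof.* After deleting a null set, the $L^1$ norm is a norm on $V$. We use $h$ for all nonnegative functions, and note that $h(p,u_p)\le n^{-2}$.

*Step 1: a reference function.* Let $\mathcal Q\subset\mathcal P$ be nonempty with diameter at most $\rho$, where $\rho\ge n^{-2}$. The set $U=\{u_p:p\in\mathcal Q\}$ is bounded in $V$ and has $h$-diameter at most $3\rho$.

Choose a basis $u_1,\dots,u_{D'}\in U$ of $\operatorname{span}U$ whose absolute determinant is at least half the supremum over such bases. By Cramer's rule, every $u\in U$ has coordinates in $[-2,2]$. Let $f$ be the average of the $u_j$. Since the $u_j$ are nonnegative and $h^2$ is convex in each argument, every $u\in U$ satisfies
$$
u\le2Df,\qquad h(u,f)\le3\rho.
$$
Also $1\le\int f\le1+n^{-4}$.

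Equip $\operatorname{span}U$ with the Euclidean norm $\|g\|_f^2=\int_{f>0}g^2/f$. Factoring $u-f=(\sqrt u-\sqrt f)(\sqrt u+\sqrt f)$ gives
$$
\|u-f\|_f\le(\sqrt{2D}+1)\,3\rho\le8\sqrt D\rho.\tag{9}
$$
In the other direction, for $u,u'\in U$ and $0<\tau\le1/4$,
$$
h^2(u,u')\le36\tau\rho^2+\|u-u'\|_f^2/\tau.\tag{10}
$$
Indeed, where $\max\{u,u'\}<\tau f$ we have $(\sqrt u-\sqrt{u'})^2\le\tau f\le4\tau(\sqrt f-\sqrt u)^2$. Elsewhere on $\{f>0\}$ we have $(\sqrt u-\sqrt{u'})^2\le(u-u')^2/(\tau f)$.

*Step 2: proof of (i).* Apply Step 1 to $\mathcal Q=\mathcal P$. Partition the coordinate cube $[-2,2]^{D'}$ with mesh $n^{-4}/D$. This divides $\mathcal P$ into at most $(5Dn^4)^D\le e^{KD\ell}$ parts. If $p_0$ represents a part, then every $p$ in that part satisfies
$$
p\le p_0+w,\qquad w=u_{p_0}-p_0+n^{-4}f,\qquad\int w\le3n^{-4}.
$$
In particular, each part has diameter at most $6n^{-2}$. By (7), subadditivity of $y^s$ and Hölder's inequality,
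$$
\int(p_0+w)^s(p^*)^{1-s}\,d\mu\le1-(1-s)h^2(p_0,p^*)+2n^{-2}.
$$
Raising this to the power $n$ and summing over the parts proves (i).

*Step 3: small sets have bounded complexity.* Put $\delta=n^{-1/2}\ell^{-2b}$. We claim that $C_n(\mathcal Q)\le3$ whenever $\mathcal Q$ has diameter at most $\delta$.

Apply Step 1 with $\rho=\delta$, and let $\nu$ be the probability measure with density $\tilde f=f/\int f$. The space $\{g/\tilde f:g\in\operatorname{span}U\}\subset L^2(\nu)$ contains the constants. Choose an orthonormal basis of it with $e_0=1$. The coordinate of $u/\tilde f$ along $e_0$ is $\int u\le1+n^{-4}$. By (9), each other coordinate has absolute value at most
$$
\Big(\int f\Big)^{1/2}\|u-f\|_f\le12\sqrt D\,\delta\le\frac1{2D\sqrt n}
$$
for large $n$. Lemma 3 now gives $C_n(\mathcal Q)\le\int F\,d\nu^n\le2(1+n^{-4})^n\le3$.

*Step 4: a local count.* Put $R=n^{-1/2}\ell^{b+2}$. We claim that any $\mathcal Q$ of diameter at most $2R$ splits into at most $e^{K\Delta}$ sets of diameter at most $\delta$.

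Apply Step 1 with $\rho=2R$, and take $\tau=\delta^2/(288\rho^2)$. By (10), the inequality $\|u_p-u_{p'}\|_f^2\le\tau\delta^2/8$ implies $h(u_p,u_{p'})\le\delta/2$, and hence $h(p,p')\le\delta$.

Take orthonormal coordinates for $\|\cdot\|_f$ and extend them linearly to $V$. Composed with $\Phi$, they are polynomials of degree at most $J$ in $v$ variables. By (9), each coordinate ranges on $U$ within an interval of length $16\sqrt D\rho$. Cover each interval with thresholds spaced $\delta\sqrt{\tau/(8D)}$ apart. The total number $T$ of thresholds is at most $\ell^K$, and we may add thresholds so that $T\ge D$.

Group the members of $\mathcal Q$ by the signs of all the differences between a coordinate and one of its thresholds. Each group has diameter at most $\delta$. There are at most $(2T+1)^D$ groups. If $v\le D$, Warren's bound shows that there are at most $(8eJT/v)^v$. This proves the claim.

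*Step 5: proof of (ii) and (iii).* Let $\mathcal Q=\{p\in\mathcal P:h(p,p^*)\le R\}$. For $s\le1-1/\ell$, part (i) gives
$$
Z_{n,s}(\mathcal P\setminus\mathcal Q)\le\exp(K\ell^{b+1}-\ell^{2b+3})\le1.
$$
Hölder's inequality and Steps 3 and 4 give $Z_{n,s}(\mathcal Q)\le C_n(\mathcal Q)^s\le3e^{K\Delta}$. Adding the two bounds proves (ii).

Steps 3 and 4 also give $C_n(\mathcal P)\le3e^{K\Delta}N(\mathcal P,n^{-1/2})$. For the converse, take a maximal $R$-separated subset of $\mathcal P$, of size $L$. The partition in Step 2 shows that $L\le e^{KD\ell}\le e^{nR^2/2}$, so (6) gives $C_n(\mathcal P)\ge L/2$. The $L$ balls of radius $R$ cover $\mathcal P$, so Step 4 gives $N(\mathcal P,n^{-1/2})\le Le^{K\Delta}$. This proves (iii). $\square$

### B.3 Analytic Classes

Cover $\Theta$ by finitely many polydiscs with real centers and radius $r/2$, such that the closed polydiscs of radius $r$ lie in the domain of holomorphy. On each of them, Cauchy's estimate bounds the Taylor coefficient of multi-index $\alpha$ by $G(x)r^{-|\alpha|}$. The remainder after total degree $J$ is therefore at most
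$$
G(x)\sum_{|\alpha|>J}2^{-|\alpha|}\le K(3/4)^JG(x).
$$
Let $u_p$ be the real part of the Taylor polynomial plus this error bound. A suitable $J=O(\ell)$ gives $\int(u_p-p)\le n^{-4}$. Thus $\mathcal P$ is the union of a fixed number of classes of type $(v,O(\ell),O(\ell^v))$.

Each of $Z_{n,s}$, $C_n$ and $N$ lies between its maximum and its sum over these pieces. Lemma 4(ii) therefore gives (b), and Lemma 4(iii) gives the first equality in (a). On each piece, $\theta\mapsto p_\theta$ is Lipschitz into $L^1$. Since $h^2(p,p')\le\|p-p'\|_1$, we get $N(\mathcal P,n^{-1/2})=O(n^v)$, which completes (a). The same continuity makes $\mathcal P$ compact for $h$, so Lemma 4(i) gives (c). $\square$

## Appendix C. Proof of Theorem 2

In (a) and (b) we apply (5) and Theorem 1 with a class that attains $C_n^*$.

(a) Suppose that $p^*\in\mathcal P$ and $B_n(\mathcal P)>n\epsilon$. Then $C_n(\mathcal P)\ge e^{2n\epsilon}$. Use (5) with $s=1-1/\ell$. Proposition 1 gives $C_n(\mathcal P)^{1/\ell}=O(1)$ and $Z_{n,s}(\mathcal P)\le\ell^K$, so
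$$
\mathrm{Prob}[\hat{\mathcal P}=\mathcal P]\le\frac{C_n^*}{C_n(\mathcal P)}\,C_n(\mathcal P)^{1/\ell}Z_{n,s}(\mathcal P)\le\ell^KC_n^*e^{-2n\epsilon}.
$$
If $p^*\notin\mathcal P$, then (5) with $s=1/2$ and Proposition 1(c) give
$$
\mathrm{Prob}[\hat{\mathcal P}=\mathcal P]\le(C_n^*)^{1/2}e^{-cn}.
$$
This is at most $C_n^*e^{-2n\epsilon}$ when $\epsilon\le c/2$. Summing over the finite family proves (4).

(b) The upper bound is Theorem 1(a). For the lower bound, (3) and Proposition 1(b) give $B_n(\mathcal P)\ge\frac12\log C_n^*-K\log\ell$ whenever $p^*\in\mathcal P$. Every other class has $B_n(\mathcal P)\ge cn$, while $\log C_n^*=O(\ell)$.

(c) By (5) with $s=1/2$, Proposition 1 and the gap in Ddim, we have $\mathrm{Prob}[\hat{\mathcal P}\ne\mathcal P^*]\le n^{-c}$. Theorem 1(a) gives $E[(nd_B)^2]=O(\ell^2)$. By the Cauchy–Schwarz inequality,
$$
nE[d_B]=B_n(\mathcal P^*)+o(1).
$$

Put $\Lambda_n=M_{\mathcal P^*}(\boldsymbol x)/p^*(\boldsymbol x)$. Wilks' theorem [21, Ch. 16] states that, at an interior point of a regular class, $2\log\Lambda_n$ converges in law to $\chi_d^2$. By Proposition 1(b), $E[\Lambda_n^{3/4}]=Z_{n,3/4}(\mathcal P^*)$ is bounded. Hence $\Lambda_n^{1/2}$ is uniformly integrable, and
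$$
Z_{n,1/2}(\mathcal P^*)=E[\Lambda_n^{1/2}]\longrightarrow E[e^{\chi_d^2/4}]=2^{d/2}.
$$
Substituting into (3) finishes the proof. $\square$

## Appendix D. Proof of Theorem 3

*Step 1: polynomial approximation, uniformly in $k$.* Since $\Theta$ is compact, every mixture is bounded by $G(x)=Ke^{-c|x|^2}$. Choose a centered ball $\Omega$ of radius $O(\sqrt\ell)$ with $\int_{\Omega^c}G\le n^{-6}$.

Write $\varphi_\theta=e^{g_\theta}$, where $g_\theta$ is a quadratic polynomial. On $\Omega$ we have $|g_\theta|\le K\ell$. For a suitable $J=O(\ell)$, the function
$$
\tilde p=\sum_{i=1}^k\pi_i\sum_{j\le J}\frac{g_{\theta_i}^j}{j!}
$$
is therefore within $n^{-6}$ of $p$ on $\Omega$. Put $u_p=(\tilde p+n^{-6})1_\Omega+G1_{\Omega^c}$.

The function $\tilde p$ has degree at most $2J$ in $x$. It has degree at most $J+1$ in the weights and the coefficients of the $g_{\theta_i}$. So $\mathcal G_k$ has type $(O(k),O(\ell),O(\ell^m))$, uniformly in $k$. Lemma 4 gives, for all $k$ and all $1/2\le s\le1-1/\ell$,
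$$
\log C_n(\mathcal G_k)\le K\ell^{m+1},\qquad\log Z_{n,s}(\mathcal G_k)\le K\min\{k,\ell^m\}\log\ell.\tag{11}
$$
In particular, $\kappa_n=O(\ell^{m+1})$. For $k<k^*$, compactness and Lemma 4(i) give $Z_{n,1/2}(\mathcal G_k)\le e^{-cn}$.

*Step 2: fixed $k$.* We have
$$
h^2\Big(\sum_i\pi_i\varphi_{\theta_i},\sum_i\pi_i'\varphi_{\theta_i'}\Big)\le\sum_i\Big\|\sqrt{\pi_i\varphi_{\theta_i}}-\sqrt{\pi_i'\varphi_{\theta_i'}}\Big\|_2^2.
$$
So the mixture is $h$-Lipschitz in $((\sqrt{\pi_i})_i,(\theta_i)_i)$. This gives $N(\mathcal G_k,r)=O(r^{-d_k})$.

For the converse, take a point with positive weights and distinct interior $\theta_i$. The derivative of the density in a nonzero direction has the form $\sum_iP_i\varphi_{\theta_i}$, with quadratic polynomials $P_i$ that are not all zero. This function is nonzero. Indeed, on a generic line the nonzero $P_i$ remain nonzero and all differences $g_{\theta_i}-g_{\theta_j}$ with $i\ne j$ are nonconstant, so one term dominates at infinity.

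The map from the $d_k$ parameters to the density in $L^2$ is thus bi-Lipschitz on a small ball. The densities are uniformly bounded, so $\|p-p'\|_2\le Kh(p,p')$. Hence $N(\mathcal G_k,r)\ge cr^{-d_k}$. Lemma 4(iii) now completes the proof of (a).

*Step 3: a lower bound, uniformly in $k$.* We show that for all large $n$ and all $k$,
$$
\log C_n(\mathcal G_k)\ge c\,\ell\min\{k,(\ell/\log\ell)^m\}.\tag{12}
$$
For $k<2^m$ this follows from Step 2. Otherwise put
$$
t=\min\{\lfloor k^{1/m}\rfloor,\lfloor\ell/(16m\log\ell)\rfloor\}\ge2,\qquad \mathcal I=\{0,\dots,t-1\}^m.
$$
Fix $\xi_0,\Sigma_0$ and $a>0$ such that $(\xi_0+z,\Sigma_0)\in\Theta$ for all $z\in[0,a]^m$. Consider mixtures of the $t^m\le k$ components $(\xi_0+aj/t,\Sigma_0)$, $j\in\mathcal I$.

Let $p,p'$ be two such mixtures. Let $w_j$ be the differences of their weights, and put $\Psi(z)=\sum_{j\in\mathcal I}w_jz^j$. Evaluate the Fourier transform of $p-p'$ at the bounded frequencies $j'/(at)$, $j'\in\mathcal I$. This gives
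$$
\big|\Psi(e^{\mathrm ij_1'/t^2},\dots,e^{\mathrm ij_m'/t^2})\big|\le K\|p-p'\|_1\le2Kh(p,p').
$$
In each variable, the $t$ nodes lie on the unit circle and are at least $1/(2t^2)$ apart. Their Lagrange polynomials therefore have coefficients of modulus at most $2^{t-1}(2t^2)^{t-1}$. Interpolating in all $m$ variables yields
$$
\max_j|w_j|\le K(2t)^{2mt}h(p,p')\le Kn^{1/8}h(p,p').
$$

Let all weights but one range over $n^{-1/4}\mathbb Z\cap[0,t^{-m}]$, with the last determined by normalization. This gives $L$ mixtures, where $n^{t^m/10}\le L\le n^{t^m}$. Their pairwise distances are at least $cn^{-3/8}$, so $e^{-nh^2/2}\le e^{-cn^{1/4}}\le1/L$. Now (6) proves (12).

*Step 4: risk and tail.* By (11) and (12), for each fixed $s\in[1/2,1)$,
$$
\sup_k\frac{\log Z_{n,s}(\mathcal G_k)}{\log C_n(\mathcal G_k)}\le\frac{K(\log\ell)^{m+1}}{\ell}\longrightarrow0.\tag{13}
$$
Write $C_n^*=C_n(\mathcal G_{k^*})$. By (a) and nesting, there is $\eta>0$ such that for all large $n$,
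$$
C_n^*\le C_n(\mathcal G_k)^{1-\eta}\quad\text{for all }k>k^*.\tag{14}
$$

We now bound $B_n(\mathcal G_k)$ from below, using (3).

- For $k<k^*$, Step 1 gives $B_n(\mathcal G_k)\ge cn$.
- For $k=k^*$, (11) gives $B_n(\mathcal G_k)\ge\frac12\log C_n^*-K\log\ell$.
- For $k>k^*$, (13) and (14) give $B_n(\mathcal G_k)\ge\frac12\log C_n^*$.

Thus $nd_B\ge\frac12\log C_n^*-K\log\ell$ for every sample. Theorem 1(a) gives $nE[d_B]\le\frac12\log C_n^*+K\log\ell$. Together with (a), this proves (b).

For (c), put $y=(C_n^*)^{1/2}e^{-n\epsilon}$. We may assume $y<1$, in which case $B_n(\mathcal G_{k^*})<n\epsilon$. Fix $s\in(\lambda/2,1)$, and let
$$
\mathcal S=\{\mathcal G_k:k>k^*,\ B_n(\mathcal G_k)>n\epsilon\}.
$$
Every class in $\mathcal S$ satisfies $C_n^*/C_n(\mathcal G_k)\le y^2$. By (5), (13) and (14),
$$
\mathrm{Prob}[\hat{\mathcal P}\in\mathcal S]\le y^\lambda\,\kappa_n\sup_{k>k^*}C_n(\mathcal G_k)^{-\eta(s-\lambda/2)+o(1)},
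$$
where the $o(1)$ is uniform in $k$. The right side is at most $y^\lambda$ for large $n$, because $C_n(\mathcal G_k)\ge n^c$ and $\kappa_n=O(\ell^{m+1})$.

By (5) and Step 1, the classes with $k<k^*$ are selected with total probability at most $k^*(C_n^*)^{1/2}e^{-cn}$. This is at most $y^\lambda$ when $\epsilon\le c/4$ and $n$ is large. Adding the two bounds proves (c). $\square$
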